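\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\sta}{\sqrt{2\alpha}}
\DeclareMathOperator{\sech}{sech}

\title{A critical dimension for differentiability in singular control with stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

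\begin{document}
\maketitle

\begin{abstract}
We study the value function in finite-fuel singular control of $d$-dimensional Brownian motion with discretionary stopping, for semiconcave costs with polynomial bounds and without any convexity assumption. Call a fuel level exceptional if differentiability fails there at some position. We prove that the set of exceptional levels is countable if $d=1$, has dimension zero if $d=2$, and has zero $(d-2)/2$-dimensional Hausdorff measure if $d\ge3$. It is therefore Lebesgue null when $d\le4$. This is sharp: for each $d\ge5$ we solve a problem, with $C^{1,1}$ costs and control along the coordinate axes, in which every level in $(0,1]$ is exceptional. The same results hold for parameter-dependent optimal stopping, for obstacles of the same class which are $C^1$ in the parameter. We also show that, for an open set of parameters, an exceptional level occurs in the quadratic problem of Karatzas, Ocone, Wang and Zervos (2000).
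\end{abstract}

\section{Introduction}

Let $X$ be a Brownian motion in $\R^d$ started at $x$, let $\alpha>0$, and associate to each $c>0$ the optimal stopping problem
\begin{equation}\label{eq:V}
V(x;c):=\inf_{\tau}\EE\big[e^{-\alpha\tau}\ell(X_\tau;c)\big].
\end{equation}
Even for a smooth obstacle $\ell$ the stopping set $\cS_c=\{V(\cdot;c)=\ell(\cdot;c)\}$ can change abruptly with $c$, and $V$ can then lose differentiability. For each fixed $x$ the envelope theorem \cite{MS} gives differentiability at almost every $c$. But the bad values of $c$ depend on $x$, so this does not produce even one value at which $V$ is differentiable everywhere. We call $c$ \emph{exceptional} if differentiability fails at $(x,c)$ for some $x$, and we ask how large the exceptional set can be.

Our main interest is in the same question for singular control with discretionary stopping (the \emph{control problem}), where $c$ is the available fuel. Karatzas, Ocone, Wang and Zervos \cite{KOWZ} solved the one-dimensional quadratic version outside a certain parameter range. Moriarty \cite{Mor} treated part of that range, for small fuel, through the geometry of a family of the form \eqref{eq:V}. He found a discontinuous stopping boundary but a continuously differentiable value function, settling in that case a question from \cite{KOWZ}. The whole range is studied by Moriarty and Rodosthenous \cite{MR}. Differentiability matters because the verification theorems of \cite{KOWZ,Mor} require it, and because the free boundary is located by the marginal value of fuel.

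For convex problems without stopping, regularity is obtained from convexity of the value function; see \cite{SS,BS} and, more recently, \cite{CQ}. This argument is lost once stopping is allowed, and the non-convex results known to us concern particular one-dimensional models such as those above and in \cite{DFM}. In optimal stopping, De Angelis and Peskir \cite{DP} derive $C^1$ regularity from probabilistic regularity of the boundary, which has to be checked separately.

The closest earlier result is due to Figalli, Ros-Oton and Serra \cite{FRS}, following Monneau \cite{Mon} in the plane. For solutions of $\Delta w=1_{\{w>0\}}$ whose boundary values increase uniformly with a parameter, they show that the free boundary is smooth for almost every parameter when $d\le4$. Their conclusion is stronger than differentiability. It relies, however, on a regular and nondegenerate right-hand side and on monotonicity, none of which the control problem provides. We take from \cite{FRS} the strategy of estimating all the singular sets together, but replace blow-up analysis by an energy inequality. In our setting the dimension four turns out to be a true threshold.

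\subsection{The control problem}

The state consists of a position $x\in\R^d$ and a fuel level $c\ge0$. The controller may wait, stop, or spend fuel to push the position in any direction from a compact convex set $\Gamma\ni0$. The running and stopping costs are semiconcave with polynomial bounds (Definition \ref{def:adm}). Table \ref{tab} summarises our results on the exceptional set $\cE$. They also hold for \eqref{eq:V}, when $\ell$ belongs to the same class and $\ell_c$ is continuous.

\begin{table}[ht]
\centering
\begin{tabular}{c|l|l}
 & every problem (Theorem \ref{th:main}) & some problems (Theorem \ref{th:sharp})\\ \hline
$d=1$ & $\cE$ is countable & \\
$d=2$ & $\dim\cE=0$ & \\
$d=3$ & $\cH^{1/2}(\cE)=0$ & $\dim\cE$ is arbitrarily close to $1/2$\\
$d=4$ & $\cE$ is Lebesgue null & $\dim\cE$ is arbitrarily close to $1$\\
$d\ge5$ & $\dim\Sigma_c\le d-4$ for a.e.\ $c$ & $\cE\supset(0,1]$
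\end{tabular}
\caption{Here $\Sigma_c$ is the set of positions at which differentiability fails at level $c$, while $\cH^s$ and $\dim$ denote Hausdorff measure and dimension.}
\label{tab}
\end{table}

The examples in the last column have $C^{1,1}$ costs. They allow one-sided or two-sided control along one axis, or control along all axes from a common tank. We do not know whether such examples exist with $C^\infty$ costs, or when $\Gamma$ is the Euclidean ball.

Informally, the marginal value of fuel can jump in two ways as $c$ increases. Two parts of the waiting region can collide. When $d\ge2$, an island of the action region can also shrink to a point and vanish, like a hole in a Hele-Shaw flow. An island which causes a jump at level $c$ has radius at least of order $\sqrt t$ at level $c-t$. For $d\ge3$ its capacity is then at least of order $t^{(d-2)/2}$, and only a finite amount of capacity can be lost.

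Section \ref{sec:back} gives the setup. Section \ref{sec:family} turns the marginal value of fuel into a monotone family of superharmonic functions, and Section \ref{sec:main} uses this family to prove the upper bounds. The examples are constructed as stopping problems in Section \ref{sec:ex} and verified for the control problem in Section \ref{sec:ver}. Section \ref{sec:quad} shows that a collision occurs in the problem of \cite{KOWZ} for an open set of parameters, so that its value function is not always $C^1$.

\section{Background}\label{sec:back}

Let $W$ be a standard Brownian motion in $\R^d$ with its augmented natural filtration, and put $X_t=x+W_t$. Stopping times may be infinite, and a term discounted by $e^{-\alpha\tau}$ is zero on $\{\tau=\infty\}$. The symbols $\nabla$ and $\Delta$ act on $x$ only, and $\cL:=\frac12\Delta-\alpha$. Second-order inequalities are meant in the sense of distributions.

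\begin{Definition}\label{def:adm}
A continuous function $\varphi$ on a Euclidean space is \emph{admissible} if $|\varphi|\le w$ and $D^2\varphi\le wI$ for some weight $w(z)=C(1+|z|)^N$.
\end{Definition}

Polynomials and functions with a Lipschitz gradient are admissible. In \eqref{eq:V} we always assume that $\ell$ is admissible on $\R^{d+1}$ and has a continuous partial derivative $\ell_c$.

For the control problem fix admissible $f,g:\R^d\to\R$, a constant $k\ge0$ and a compact convex set $\Gamma\subset\R^d$ containing $0$. A control in $\cA(c)$ is a pair $(\zeta,v)$. Here $\zeta$ is adapted, right-continuous and non-decreasing with $\zeta_{0-}=0$ and $\zeta_\infty\le c$, and $v$ is progressively measurable with values in $\Gamma$. The position is $Y_t=X_t+\int_{[0,t]}v_s\,d\zeta_s$ and the value function is
\begin{equation}\label{eq:Q}
Q(x;c):=\inf_{(\zeta,v)\in\cA(c),\,\tau}\EE\Big[\int_0^\tau e^{-\alpha t}f(Y_t)\,dt+k\int_{[0,\tau]}e^{-\alpha t}d\zeta_t+e^{-\alpha\tau}g(Y_\tau)\Big].
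\end{equation}
If $\Gamma$ is the unit ball of a norm, this is the usual problem in which fuel is total variation in that norm. Put
\[
H(p):=\min\Big\{0,\ k+\min_{v\in\Gamma}v\cdot p\Big\}.
\]
The next two results follow by standard arguments, which are given in Appendix \ref{app}.

\begin{Lemma}\label{lem:ver}
Let $0<c_0\le\infty$ and let $q$ be locally Lipschitz and of polynomial growth on $\R^d\times[0,c_0)$. Suppose that $q(\cdot;0)\le g$, that $\cL q(\cdot;c)+f\ge0$ for each $c$, and that $q_c\le H(\nabla q)$ almost everywhere. Then $q\le Q$.
\end{Lemma}

To treat both problems together, let $u$ denote either $Q$ or $V$, with $f=0$ in the second case. Write $u_c^+$ and $u_c^-$ for the right and left derivatives in $c$, and set
\[
m_c:=\cL u(\cdot;c)+f,\qquad
K:=\begin{cases}H(\nabla Q)&\text{if }u=Q,\\ \ell_c&\text{if }u=V.\end{cases}
\]
We call $(x,c)$ a \emph{waiting point} if $m_c=0$ in a neighbourhood of $x$.

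\begin{Proposition}\label{prop:basic}
\begin{enumerate}
\item The function $u$ extends to a locally semiconcave function on $\R^{d+1}$.
\item We have $m_c\ge0$ for all $c\ge0$. On $\R^d\times[0,\infty)$ the Hessian $D_x^2u$ is locally bounded, and $\nabla u$ and $K$ are continuous.
\item If $c>0$ and $K(x,c)\notin[u_c^+(x;c),u_c^-(x;c)]$, then $(x,c)$ is a waiting point. When $u=Q$ we have $Q_c^-\le K$ for all $c>0$.
\end{enumerate}
\end{Proposition}

It follows that for $c>0$ the superdifferential of $u$ is $\{\nabla u\}\times[u_c^+,u_c^-]$. Its graph is closed \cite{CS}, so $u_c^+$ is lower and $u_c^-$ upper semicontinuous. Thus $u$ is differentiable exactly off the set
\[
\Sigma:=\{(x,c):c>0,\ u_c^+(x;c)<u_c^-(x;c)\},
\]
and $\nabla u$, $u_c^+$, $u_c^-$ are jointly continuous at each point of differentiability. We write $\Sigma_c=\{x:(x,c)\in\Sigma\}$ and $\cE=\{c>0:\Sigma_c\ne\emptyset\}$.

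We will use the following classical facts; see \cite{Doob,Land}. On an open ball $O$ let $G$ be the Green function of $-\Delta$, and put $\|P\|^2=\int_O|\nabla P|^2$ and $\cI(\mu)=\iint G\,d\mu\,d\mu$. Superharmonic functions are lower semicontinuous and defined at every point.

\begin{Lemma}\label{lem:pot}
\begin{enumerate}
\item A bounded superharmonic function on $O$ lies in $H^1_{\rm loc}(O)$, and every point of $O$ is a Lebesgue point for it.
\item If $P,P'\in H_0^1(O)$ are bounded and superharmonic and $\mu$ is a finite measure with $\cI(\mu)<\infty$, then $|\int(P-P')\,d\mu|\le\|P-P'\|\,\cI(\mu)^{1/2}$.
\item A Borel subset of $O$ is polar if and only if it carries no non-zero finite measure with $\cI(\mu)<\infty$. Countable unions of polar sets are polar. A polar set is empty if $d=1$, and has dimension at most $d-2$ if $d\ge2$.
\item Let $P\in H_0^1(O)$. If $P\ge1$ on a ball of radius $\rho\le\frac12$, then $\|P\|^2\ge C^{-1}h(\rho)$, where $h(\rho)$ equals $1$, $1/\log(1/\rho)$ or $\rho^{d-2}$ according as $d=1$, $d=2$ or $d\ge3$. If $d\ge3$ then, by Sobolev's inequality, $\|P\|^2\ge C^{-1}|\{P\ge1\}|^{1-2/d}$. Here $C$ depends only on $O$.
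\end{enumerate}
\end{Lemma}

\section{A related family of superharmonic functions}\label{sec:family}

We first divide $\Sigma$ into countably many pieces. At a point $(x_0,c_0)\in\Sigma$ we have $u_c^+<K$ or $u_c^->K$. The arguments below are local and use only the properties common to $Q$ and $V$ in Proposition \ref{prop:basic}. These are preserved by the reflection $(c,K)\mapsto(-c,-K)$, which exchanges the two cases. We therefore assume the first.

Choose an integer $\Lambda$ such that $\tilde u:=u-\Lambda c^2/2$ is concave in $c$ near $(x_0,c_0)$, and put $U^\pm:=u_c^\pm-\Lambda c$. Choose rationals $a,b$ with
\[
U^+(x_0;c_0)<a<b<\min\{U^-(x_0;c_0),\,K(x_0,c_0)-\Lambda c_0\}.
\]
Next choose an open ball $B=B(z,r)\ni x_0$, a compact interval $J\ni c_0$ and an open interval $J'\supset J$ with compact closure in $(0,\infty)$, all with rational data. Write $jB=B(z,jr)$. We take these sets so small that
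\begin{equation}\label{eq:cell}
\tilde u\text{ is concave in }c\quad\text{and}\quad K-\Lambda c>b\qquad\text{on }3B\times J'.
\end{equation}
The set
\[
\Sigma_*:=\{(x,c)\in\overline B\times J:\ U^+(x;c)\le a,\ U^-(x;c)\ge b\}
\]
is a compact subset of $\Sigma$ containing $(x_0,c_0)$. Only countably many such \emph{pieces} arise, and their union is $\Sigma$. We fix one, and allow constants $C$ to depend on it.

For $x\in3B$ and $c<c'$ in $J'$, concavity gives
\begin{equation}\label{eq:conc}
U^+(x;c)\ \ge\ D_{c,c'}(x):=\frac{\tilde u(x;c')-\tilde u(x;c)}{c'-c}\ \ge\ U^-(x;c')\ \ge\ U^+(x;c').
\end{equation}
Hence $\Sigma_*$ contains at most one point above each $x$. Being compact, it is the graph of a continuous function $T:Z_*\to J$ on a compact set $Z_*\subset\overline B$.

\subsection{Loss of energy}

The waiting region need not depend monotonically on $c$. The next lemma avoids this difficulty by truncating the marginal value at a constant below $K$.

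\begin{Lemma}\label{lem:energy}
There are bounded superharmonic functions $P_c\in H_0^1(3B)$, $c\in J'$, non-increasing in $c$, and a polynomial $\psi$ independent of $c$, such that
\begin{equation}\label{eq:P}
P_c=\big(U^+(\cdot;c)\wedge b\big)+\psi\qquad\text{on }2B.
\end{equation}
The energy $\cD(c):=\|P_c\|^2$ is bounded on $J'$, and
\begin{equation}\label{eq:energy}
\|P_c-P_{c'}\|^2\le\cD(c)-\cD(c'),\qquad c<c'.
\end{equation}
\end{Lemma}

\begin{proof}
Let $c<c'$ in $J'$ and $D=D_{c,c'}$. If $x\in3B$ and $D(x)<b$, then \eqref{eq:cell} and \eqref{eq:conc} give $u_c^-(x;c')<K(x,c')$, so $m_{c'}=0$ near $x$. Since $m_c\ge0$ and $u$ is locally Lipschitz, on the open set $3B\cap\{D<b\}$ we have
\[
\tfrac12\Delta D=\alpha\,\frac{u(\cdot;c')-u(\cdot;c)}{c'-c}+\frac{m_{c'}-m_c}{c'-c}\le C.
\]
Put $\psi=M_1-M_2|x-z|^2$ with $M_2$ large. Then $D+\psi$ is superharmonic on this set, and $b+\psi$ is superharmonic everywhere. The continuous function $(D\wedge b)+\psi$ therefore has the local super-mean-value property at every point of $3B$, so it is superharmonic. As $c'\downarrow c$ it increases to the bounded function $S_c:=(U^+(\cdot;c)\wedge b)+\psi$, which is thus superharmonic too.

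Choose $M_1$ so that $S_c\ge1$ on $3B$ for all $c\in J'$. Then choose $M_3$ so that $\omega:=M_3(9r^2-|x-z|^2)$ exceeds every $S_c$ on $2B$. The functions $P_c:=S_c\wedge\omega$ are superharmonic, non-increasing in $c$, and satisfy \eqref{eq:P}. They equal $\omega$ near $\partial(3B)$, so they lie in $H_0^1(3B)$.

Since $P_{c'}$ is superharmonic and $0\le P_c-P_{c'}\in H^1_0(3B)$,
\[
\cD(c)-\cD(c')-\|P_c-P_{c'}\|^2=2\int\nabla P_{c'}\cdot\nabla(P_c-P_{c'})\ge0.
\]
The same computation with $\omega$ in place of $P_c$ gives $\cD(c')\le\|\omega\|^2$.
\end{proof}

\begin{Remark}
Inequality \eqref{eq:energy} for ordered potentials goes back to Cartan \cite{Car}, whose convergence theorem concerns a single monotone limit. Here we apply it at all levels simultaneously.
\end{Remark}

\subsection{The spatial extent of a jump}

Put $\eps=(b-a)/3$.

\begin{Lemma}\label{lem:ball}
There are $\kappa\in(0,\frac12)$ and $t_0\in(0,1)$ such that, for $y\in Z_*$ and $0<t\le t_0$,
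\[
U^+(\cdot;T(y)-t)\ge b-\eps\quad\text{and}\quad U^+(\cdot;T(y)+t)\le a+\eps
\]
on the ball $B(y,\kappa\sqrt t)\subset2B$. In particular $P_{T(y)-t}-P_{T(y)+t}\ge\eps$ on this ball.
\end{Lemma}

\begin{proof}
Take $t_0<r^2$ with $J+[-2t_0,2t_0]\subset J'$, and write $c=T(y)$. Let $D$ be $D_{c-t,c}$ or $D_{c,c+t}$. On $3B$ we have $|D|\le C$, and the Hessian of $D$ is bounded by $C/t$ by Proposition \ref{prop:basic}. Taylor's formula with step $\sqrt t$ gives $|\nabla D|\le C/\sqrt t$ on $2B$. So $|D-D(y)|\le\eps$ on $B(y,\kappa\sqrt t)$ if $\kappa$ is small. By \eqref{eq:conc} we have $D_{c-t,c}(y)\ge b$ and $D_{c,c+t}(y)\le a$. The same inequalities give $U^+(\cdot;c-t)\ge D_{c-t,c}$ and $U^+(\cdot;c+t)\le D_{c,c+t}$, and the result follows.
\end{proof}

\begin{Lemma}\label{lem:flat}
\begin{enumerate}
\item We have $|T(x)-T(y)|\le C|x-y|^2$ for $x,y\in Z_*$.
\item Fix $\eta>0$. Let $Z_{\eta,n}$ be the set of $x\in Z_*$ such that
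\[
T(y)-T(x)\le\eta|y-x|^2\quad\text{whenever }y\in Z_*\text{ and }0<T(y)-T(x)<1/n.
\]
Then the sets $Z_{\eta,n}$ are compact and increase to $Z_*$ as $n\to\infty$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Fix $x\in Z_*$ and let $F$ be the subset of $2B$ on which $U^+(\cdot;T(x))\ge b-\eps$. We have $U^+(x;T(x))\le a$, so $x\notin F$. Since $x$ is a Lebesgue point of $P_{T(x)}$, \eqref{eq:P} also shows that $F$ has density zero at $x$.

If $T(y)>T(x)$ and $t=(T(y)-T(x))\wedge t_0$, then Lemma \ref{lem:ball} and \eqref{eq:conc} give
\begin{equation}\label{eq:inF}
B(y,\kappa\sqrt t)\subset F.
\end{equation}
Hence $|x-y|\ge\kappa\sqrt t$, which proves part 1 because $J$ is bounded.

If $x$ belongs to no $Z_{\eta,n}$, there are $y_n\in Z_*$ with $t_n:=T(y_n)-T(x)\to0$ and $t_n>\eta|y_n-x|^2$. By \eqref{eq:inF}, $F$ then fills a fixed proportion of $B(x,(\kappa+\eta^{-1/2})\sqrt{t_n})$ for large $n$, a contradiction. Finally, for each $y$ the set of $x$ violating the defining condition is relatively open, so $Z_{\eta,n}$ is compact.
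\end{proof}

\section{The exceptional levels}\label{sec:main}

We can now prove our main result.

\begin{Theorem}\label{th:main}
Let $u$ be the value function \eqref{eq:Q} with $f,g$ admissible, or the value function \eqref{eq:V} with $\ell$ admissible and $\ell_c$ continuous.
\begin{enumerate}
\item There is a countable set $\cE_0$ such that $\bigcup_{c\notin\cE_0}\Sigma_c$ is a polar subset of $\R^d$.
\item If $d=1$ then $\cE$ is countable. If $d\ge2$ then $\cE$ has packing dimension, and hence Hausdorff dimension, at most $(d-2)/2$.
\item If $d\ge3$ then $\cH^{(d-2)/2}(\cE)=0$.
\item If $d\ge5$ then $\dim\Sigma_c\le d-4$ for almost every $c$.
\end{enumerate}
In particular, when $d\le4$, almost every $c>0$ has the property that $u$ is differentiable at $(x,c)$ for all $x\in\R^d$, with its derivatives continuous at these points.
\end{Theorem}

\begin{proof}
Each statement is stable under countable unions, so it is enough to treat the piece $\Sigma_*$.

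\smallskip
1. Let $\cE_*$ be the countable set of discontinuities of the monotone function $\cD$, and let $Z$ be the Borel set $\{x\in Z_*:T(x)\notin\cE_*\}$. Suppose that $\mu$ is a finite measure on $Z$ with $\cI(\mu)<\infty$, energies being taken in $3B$. We must show that $\mu=0$.

For $c<c'$ in $J'$ put $I=(c,c']$, and let $\mu_I$ be the restriction of $\mu$ to $T^{-1}(I)$. On $T^{-1}(I)$ we have $U^+(\cdot;c)\ge b$ and $U^+(\cdot;c')\le a$, so that $P_c-P_{c'}\ge b-a$. Lemma \ref{lem:pot} and \eqref{eq:energy} give
\begin{equation}\label{eq:muI}
(b-a)\,\mu_I(Z)\le\big(\cD(c)-\cD(c')\big)^{1/2}\,\cI(\mu_I)^{1/2}.
\end{equation}
Shrinking $I$ to a continuity point of $\cD$ shows that $\mu$ charges no level set of $T$. Thus $\{T(x)=T(y)\}$ is $\mu\otimes\mu$-null. Now sum \eqref{eq:muI} over consecutive intervals of small length $t$ covering $J$. By the Cauchy--Schwarz inequality,
\[
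(b-a)^2\mu(Z)^2\le C\iint G(x,y)\,1_{\{|T(x)-T(y)|\le t\}}\,\mu(dx)\,\mu(dy).
\]
The right side tends to zero with $t$ by dominated convergence. Hence $Z$ is polar.

\smallskip
2. Let $t\le t_0$ and let $c_1,\dots,c_N\in T(Z_*)$ be at mutual distances at least $2t$. Lemmas \ref{lem:pot}, \ref{lem:energy} and \ref{lem:ball} give
\[
\cD(c_i-t)-\cD(c_i+t)\ge C^{-1}h(\kappa\sqrt t).
\]
The intervals $(c_i-t,c_i+t)$ are disjoint, so $N\le C/h(\kappa\sqrt t)$. This bound is constant if $d=1$, of order $\log(1/t)$ if $d=2$, and of order $t^{-(d-2)/2}$ if $d\ge3$. So $T(Z_*)$ is finite if $d=1$, and otherwise has upper box dimension at most $(d-2)/2$.

\smallskip
3. Write $\vartheta=(d-2)/2$. Part 2 only gives $\cH^\vartheta(T(Z_*))<\infty$, which says nothing when $d=4$. To improve it we use two scales.

Fix $\eta\in(0,\frac12)$ and $n$, and let $t<t_0\wedge(1/n)$. Cover $J$ by consecutive intervals $I=(c,c+t]$ meeting $J$. In each $I$ choose a maximal family of points of $T(Z_{\eta,n})$ at mutual distances at least $\eta t$. Let $N_I$ be its size, and choose preimages $x_1,\dots,x_{N_I}$ in $Z_{\eta,n}$. The definition of $Z_{\eta,n}$ gives $|x_i-x_j|\ge\sqrt t$ for $i\ne j$, so the balls $B(x_i,\kappa\sqrt t)$ are disjoint. On each of them $P_{c-t}-P_{c+2t}\ge\eps$, by Lemma \ref{lem:ball} and monotonicity. By \eqref{eq:energy} and Sobolev's inequality,
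\[
\cD(c-t)-\cD(c+2t)\ge C^{-1}\big(N_It^{d/2}\big)^{1-2/d}=C^{-1}N_I^{1-2/d}\,t^\vartheta.
\]
The left sides sum to at most $3\sup\cD$. Hence $\sum_IN_I^{1-2/d}t^\vartheta\le C$, with $C$ independent of $\eta$, $n$ and $t$.

The set $T(Z_{\eta,n})\cap I$ is covered by $I$, and also by $N_I$ intervals of length $2\eta t$. Use the better cover in each $I$. The resulting intervals have length at most $t$, and the sum of the $\vartheta$-th powers of their lengths is
\[
\sum_It^\vartheta\min\{1,N_I(2\eta)^\vartheta\}
\le\sum_It^\vartheta\big(N_I(2\eta)^\vartheta\big)^{1-2/d}\le C\eta^{\vartheta(1-2/d)}.
\]
Let $t\to0$, then $n\to\infty$ using Lemma \ref{lem:flat}, and finally $\eta\to0$. We obtain $\cH^\vartheta(T(Z_*))=0$.

\smallskip
4. This is the covering argument of \cite{FRS}. Let $Z$ be the polar set of part 1 and let $\sigma>d-2$. For each $n$, cover $Z$ by countably many of its subsets, with diameters $r_{n,i}$ satisfying $\sum_ir_{n,i}^\sigma\le2^{-n}$. By Lemma \ref{lem:flat} their images under $T$ lie in intervals $I_{n,i}$ of length $Cr_{n,i}^2$. Then
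\[
\int\sum_n\sum_ir_{n,i}^{\sigma-2}\,1_{I_{n,i}}(c)\,dc<\infty.
\]
For almost every $c$ the inner sum tends to zero as $n\to\infty$, so that $\cH^{\sigma-2}(Z\cap T^{-1}(c))=0$. Let $\sigma\downarrow d-2$ along a sequence and discard the countable set $\cE_*$.
\end{proof}

When the parameter is a strike price, the theorem yields probabilistic regularity of the whole boundary. Recall that $x$ is \emph{regular} for a set if Brownian motion started at $x$ almost surely visits the set at arbitrarily small positive times.

\begin{Corollary}\label{cor:reg}
Let $\ell(x;c)=c-\varphi(x)$ with $-\varphi$ admissible, and let $d\le4$. For almost every $c>0$, problem \eqref{eq:V} has a unique optimal stopping time from every starting point, and every point of $\cS_c$ is regular for $\cS_c$.
\end{Corollary}

\begin{proof}
Let $c\notin\cE$. If $\tau$ is optimal at $(x,c)$, its cost is an affine function of the parameter which touches $V(x;\cdot)$ from above at $c$. Hence $\EE e^{-\alpha\tau}=V_c(x;c)$. The entry time $\tau_c$ of $\cS_c$ is the smallest optimal time \cite{PS}, so $\tau=\tau_c$ almost surely.

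The first visit to $\cS_c$ at or after time $t>0$ has cost $e^{-\alpha t}\EE V(X_t;c)$, which tends to $V(x;c)$ as $t\downarrow0$. By dominated convergence $\inf\{t>0:X_t\in\cS_c\}$ is optimal. It therefore equals $\tau_c$, which is zero when $x\in\cS_c$.
\end{proof}

\section{Prescribing the free boundary}\label{sec:ex}

To show that the bounds are sharp we choose the stopping sets first and deduce the obstacle. The tool is the running-supremum representation of \cite{BEK,EKF}, which Bank and Baumgarten \cite{BB} use to solve one-dimensional families of the form \eqref{eq:V}. We apply it in the reverse direction, to a function in the spirit of Whitney's example \cite{Whi} of an interval of critical values.

Throughout this section and the next,
\begin{equation}\label{eq:param}
d\ge3,\qquad0<\theta\le1,\qquad s\ge0,\qquad2\theta+s<d-2.
\end{equation}

\begin{Lemma}\label{lem:cantor}
There are a compact set $Z\subset\R^d$, a function $T:Z\to[0,1]$ and constants $\beta>2$, $\sigma<d-2$ with the following properties.
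\begin{enumerate}
\item $|T(y)-T(y')|\le\min\{\frac14|y-y'|^2,\,C|y-y'|^\beta\}$ for $y,y'\in Z$.
\item For $0<r'\le r$, the part of $Z$ in any ball of radius $r$ is covered by $C(r/r')^\sigma$ balls of radius $r'$.
\item $\dim T(Z)=\theta$, and $T(Z)=[0,1]$ if $\theta=1$. Every non-empty level set of $T$ has dimension at least $s$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Choose $\beta>2$ with $\beta\theta+s<d-2$. For an integer $L$ put
\[
\rho=\frac1{2L},\qquad n_1=\lceil\rho^{-\beta\theta}\rceil,\qquad n_2=\lceil\rho^{-s}\rceil,\qquad\nu=n_1^{-1/\theta}\le\rho^\beta.
\]
Take $L$ so large that $n_1n_2\le L^d$ and $n_1n_2=\rho^{-\sigma}$ with $\sigma<d-2$. Choose distinct points $z(i,j)\in L^{-1}\{0,\dots,L-1\}^d$ for $0\le i<n_1$ and $0\le j<n_2$. To each sequence $(i_n,j_n)_{n\ge0}$ of such pairs associate
\[
y=\sum_{n\ge0}\rho^nz(i_n,j_n)\in[0,1]^d,\qquad T(y)=\frac{1-\nu}{n_1-1}\sum_{n\ge0}\nu^ni_n,
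\]
and let $Z$ be the set of these points $y$.

If two sequences first differ at index $n$, then $|y-y'|\ge\rho^n(L^{-1}-\rho)=\rho^{n+1}$ and $|T(y)-T(y')|\le\nu^n$. So $T$ is well defined and $|T(y)-T(y')|\le C|y-y'|^\beta$. The set $Z$ is self-similar with $\rho^{-\sigma}$ disjoint parts of ratio $\rho$, which gives part 2.

The set $T(Z)$ is generated by $n_1$ similarities of ratio $\nu\le1/n_1$, which map $[0,1]$ onto subintervals with disjoint interiors. Its dimension is therefore $\theta$, and it is $[0,1]$ when $\theta=1$. Next fix $(i_n)$ and choose the $j_n$ independently and uniformly. This gives a probability measure on a level set of $T$. It assigns mass at most $n_2^{-n}\le\rho^{sn}$ to sets of diameter less than $\rho^n$, so that level set has dimension at least $s$.

Finally a large dilation of $Z$ gives the remaining bound in part 1, and preserves the other properties.
\end{proof}

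Choose $R$ with $Z\subset B(0,R-1)$, put $A=1+4e^{(2R+1)\sta}$, and define
\[
\gamma_0(x):=\max_{y\in Z}\big(T(y)-|x-y|^2\big)^+,\qquad\gamma_1(x):=A(x_1-R),\qquad\gamma:=\gamma_0\vee\gamma_1.
\]
The function $\gamma_0$ takes values in $[0,1]$, has Lipschitz constant at most $2$, and vanishes outside $B(0,R)$. Also $\gamma+|x|^2$ is convex. The term $\gamma_1$ is needed only in Section \ref{sec:ver}, where it makes fuel worth spending.

\begin{Lemma}\label{lem:thin}
If $y\in Z$ and $c=T(y)>0$, then $\gamma(y)=c$. Almost surely, Brownian motion started at $y$ avoids $\{\gamma\ge c\}$ at all sufficiently small positive times.
\end{Lemma}

\begin{proof}
The first claim follows from part 1 of Lemma \ref{lem:cantor}. For $j\in\mathbb Z$ put $r=2^{-j}$. Let $F_j$ be the union of the closed balls with centre $y'$ and radius $\sqrt{T(y')-c}$, over those $y'\in Z$ with $T(y')\ge c$ and $r\le|y'-y|<2r$. Then
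\[
\{\gamma\ge c\}\cap B(0,R)\subset\{y\}\cup\bigcup_jF_j.
\]
The set $F_j$ is empty for large negative $j$, and it always lies at distance at least $r/2$ from $y$.

For large $j$, Lemma \ref{lem:cantor} shows that $F_j$ is covered by $Cr^{-\sigma(\beta/2-1)}$ balls of radius $Cr^{\beta/2}$, each of which meets $F_j$. Brownian motion from $y$ hits such a ball with probability at most $Cr^{(d-2)(\beta/2-1)}$. It therefore hits $F_j$ with probability at most
\[
C\,2^{-j(d-2-\sigma)(\beta/2-1)}.
\]
These bounds are summable, so almost surely only finitely many $F_j$ are ever hit. Each is at positive distance from $y$, and the path does not return to $y$.
\end{proof}

Let $\Theta$ be an exponential time of rate $\alpha$, independent of $W$. For $c\ge0$ define
\[
M^x:=\sup_{t\le\Theta}\gamma(x+W_t),\qquad\Phi(x;c):=\EE(M^x-c)^+,\qquad\varphi:=\Phi(\cdot;0).
\]

\begin{Proposition}\label{prop:ex}
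The function $\varphi$ has a Lipschitz gradient. For $\ell(x;c)=c-\varphi(x)$ we have $V=-\Phi$ and $\cS_c=\{\gamma\ge c\}$. Moreover $T^{-1}(c)\subset\Sigma_c$ for every $c>0$.
\end{Proposition}

\begin{proof}
The function $\Phi$ is Lipschitz because $\gamma$ is. Let $\tau_c$ be the entry time of $X$ into $\{\gamma\ge c\}$. The strong Markov property and the lack of memory of $\Theta$ give, for any stopping time $\tau$,
\[
\EE\big[e^{-\alpha\tau}\Phi(X_\tau;c)\big]=\EE\Big[\Big(\sup_{\tau\le t\le\Theta}\gamma(X_t)-c\Big)^+;\ \tau<\Theta\Big]\le\Phi(x;c),
\]
with equality for $\tau=\tau_c$. In particular $\cL\Phi(\cdot;c)\le0$. Since $M^x\ge0$,
\[
\Phi(x;c)-\varphi(x)+c=\EE(c-M^x)^+\ge0,
\]
with equality exactly when $\gamma(x)\ge c$. Together these facts show that $V=-\Phi$, that $\cS_c=\{\gamma\ge c\}$, and that $\tau_c$ is optimal.

Convexity of $\gamma+|x|^2$ passes to $M^x+|x|^2$, and hence to $\varphi+|x|^2$. Combined with $\Delta\varphi\le2\alpha\varphi$, this bounds the Hessian of $\varphi$ on $\{x_1<R+2\}$, where $\varphi$ is bounded. On $\{x_1>R+1\}$ we have $M^x=\sup_{t\le\Theta}\gamma_1(X_t)$, so $\varphi$ is affine there. Thus $\nabla\varphi$ is Lipschitz.

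Finally let $T(y)=c>0$. By Lemma \ref{lem:thin},
\[
V_c^-(y;c)=\PP(M^y\ge c)=1,\qquad V_c^+(y;c)=\PP(M^y>c)<1.\qedhere
\]
\end{proof}

\begin{Remark}
When $d\ge5$ we may take $\theta=1$. Then $\cS_c$ has an irregular point for every $c\in(0,1]$, so the restriction $d\le4$ in Corollary \ref{cor:reg} cannot be removed.
\end{Remark}

\section{Verification}\label{sec:ver}

It remains to realise this family as a control problem. As in \cite{Mor}, the optimal policy spends all the fuel at once. With $e_1$ the first coordinate vector, it is as follows:
\begin{enumerate}
\item[i)] wait while $\gamma(X_t+ce_1)<c$;
\item[ii)] then push the position by $ce_1$ and stop.
\end{enumerate}

\begin{Theorem}\label{th:sharp}
Assume \eqref{eq:param}. Let $k=1$ and $f=0$, and let the compact convex set $\Gamma$ satisfy
\[
\{0,e_1\}\subset\Gamma\subset\{v:|v_1|+\dots+|v_d|\le1\}.
\]
Take $g=-\varphi$, which has a Lipschitz gradient. Then the above policy is optimal and $Q(x;c)=-\Phi(x+ce_1;c)$. For all $c$ in a set of dimension $\theta$, the set $\Sigma_c$ is non-empty and $\dim\Sigma_c\ge s$. In particular, if $d\ge5$, $\theta=1$ and $0\le s<d-4$, this holds for every $c\in(0,1]$.
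\end{Theorem}

\begin{proof}
Put $q(x;c)=-\Phi(x+ce_1;c)$. By Proposition \ref{prop:ex} this is the cost of the policy, so $Q\le q$. Also $q$ is Lipschitz, $q(\cdot;0)=g$ and $\cL q\ge0$. To obtain $q\le Q$ from Lemma \ref{lem:ver}, we need only check that $q_c\le H(\nabla q)$ almost everywhere.

Let $M_i^x=\sup_{t\le\Theta}\gamma_i(x+W_t)$ for $i=0,1$, and for $c>0$ set
\[
p_0=\PP(M_0^x>M_1^x\vee c),\qquad p_1=\PP(M_1^x\ge M_0^x\vee c).
\]
As a function of $(x,c)$, $(M^x-c)^+$ is the maximum of the three Lipschitz functions $0$, $M_0^x-c$ and $M_1^x-c$. Almost everywhere its gradient is that of any one attaining the maximum. By Fubini's theorem, for almost every $(x,c)$,
\begin{equation}\label{eq:grad}
\Phi_c=-(p_0+p_1),\qquad|\nabla\Phi-Ap_1e_1|\le2p_0.
\end{equation}

If $c\ge1$ then $p_0=0$. If $c<1$, the event defining $p_0$ requires $X$ to enter $\overline{B(0,R)}$ before $\Theta$. From there it reaches $\{x_1\ge R+1\}$ before $\Theta$ with probability at least $e^{-(2R+1)\sta}$, and then $M_1^x\ge1\ge M_0^x\vee c$. In both cases the choice of $A$ gives $(A-1)p_1\ge4p_0$. By \eqref{eq:grad},
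\[
\partial_1\Phi\ge p_1+2p_0,\qquad|\partial_i\Phi|\le2p_0\quad(i\ge2).
\]
Hence $v\cdot\nabla\Phi\le\partial_1\Phi$ for all $v\in\Gamma$. Evaluating at $(x+ce_1,c)$, we find that $q_c=p_0+p_1-\partial_1\Phi$ satisfies
\[
q_c\le0,\qquad q_c\le1-\partial_1\Phi\le1+v\cdot\nabla q\quad(v\in\Gamma).
\]
Thus $Q=q$. By Proposition \ref{prop:ex}, $Q$ is not differentiable at $(y-ce_1,c)$ whenever $T(y)=c>0$. Part 3 of Lemma \ref{lem:cantor} completes the proof.
\end{proof}

\section{A collision in the quadratic problem}\label{sec:quad}

The countable set $\cE_0$ in Theorem \ref{th:main} is needed even in the problem of \cite{KOWZ}. There $d=1$, $\Gamma=[-1,1]$, $k=1$, $f(x)=\lambda x^2$ and $g(x)=\delta x^2$. For $0<\lambda<\alpha\delta$ the stopping set without fuel is $[-f_0,f_0]$, where
\[
f_0=\frac1{\sta}\Big(\sqrt{\frac{\alpha\delta+\lambda}{\alpha\delta-\lambda}}-1\Big),
\]
and $\cL g+f>0$ on this set \cite[Section 4]{Mor}. Let $\lambda^*<\lambda^\dagger$ be the values of $\lambda$ at which $f_0=\frac1{2\delta}$ and $f_0=\frac\alpha{2\lambda}$ respectively. The range treated in \cite{Mor} is $(\lambda^\dagger,\alpha\delta)$. We take $\lambda\in(\lambda^*,\lambda^\dagger)$, so that $f_0>\frac1{2\delta}$ and $\bar c:=\frac\alpha{2\lambda}-f_0>0$, and we assume
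\begin{equation}\label{eq:cond}
2\delta f_0-1<\frac{\alpha\delta-\lambda}{4\alpha\delta^2}\cdot\frac{1-\sech(\bar c\sta)}{\bar c}.
\end{equation}
As $\lambda\downarrow\lambda^*$ the left side tends to zero and the right side to a positive limit. So for any $\alpha$ and $\delta$, \eqref{eq:cond} holds when $\lambda$ is close enough to $\lambda^*$.

Spending fuel at time zero gives
\begin{equation}\label{eq:shift}
Q(x;c)\le Q(x-t;c-t)+t,\qquad0\le t\le c,
\end{equation}
and at a point of equality the two sides have the same $x$-derivative. The states from which it is optimal to spend everything and stop are described by the closed set
\[
\cO:=\big\{(z,c)\in[\tfrac1{2\delta},f_0]\times[0,\infty):Q(z+c;c)=\delta z^2+c\big\}.
\]
If $(z,c)\in\cO$, then \eqref{eq:shift} shows that $Q_x(z+c;c)=2\delta z$ and that $(z,c')\in\cO$ for $0\le c'\le c$.

\begin{Lemma}\label{lem:cstar}
The coordinate $c$ attains its maximum over $\cO$ at a point $(z^*,c^*)$ with $0<c^*<\bar c$ and $2\delta z^*>1$.
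\end{Lemma}

\begin{proof}
Fix $z\in(\frac1{2\delta},f_0)$ and put $q(x;c)=\delta(x-c)^2+c-\eta(x-c-z)^2$ with $\eta>0$ small. On a small rectangle $[z-r,z+r]\times[0,c_0)$ with $z+r<f_0$ we have $\cL q+f>0$, $q_x>1$ and $q_c=H(q_x)$. At $c=0$ we have $q\le g$, and $q<Q$ at $x=z\pm r$. Reducing $c_0$, we keep $q<Q$ on both vertical sides. Apply Lemma \ref{lem:ver} to the function equal to $Q\vee q$ in the rectangle and to $Q$ outside it. This gives $Q(z+c;c)\ge\delta z^2+c$, so $(z,c)\in\cO$ for small $c>0$.

Now let $(z,c)$ be any point of $\cO$ with $0<c\le\bar c$. Let $L$ be the tangent line to $Q(\cdot;c)$ at $z+c$, and put $w=Q(\cdot;c)-L$. Since $m_c\ge0$,
\[
w''-2\alpha w\ge2(\alpha L-\lambda x^2).
\]
The right side is non-decreasing on $[z,z+c]$, because $L'=2\delta z\ge1$ and $z+c\le\frac\alpha{2\lambda}$. Multiply by $\sinh((x-z)\sta)/\sta$ and integrate over this interval. As $w$ and $w'$ vanish at $z+c$, we obtain
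\[
w(z)\ge\big(L(z)-\tfrac\lambda\alpha z^2\big)\big(\cosh(c\sta)-1\big).
\]
Here $L(z)=\delta z^2-(2\delta z-1)c$, and $w(z)\le(2\delta z-1)c$ because $Q\le g$. Rearranging and using $z\ge\frac1{2\delta}$,
\[
2\delta z-1\ge\frac{\alpha\delta-\lambda}{4\alpha\delta^2}\cdot\frac{1-\sech(c\sta)}c>0.
\]
By \eqref{eq:cond} this is impossible at $c=\bar c$. Hence $\cO$ contains no point with $c\ge\bar c$, and the lemma follows by compactness.
\end{proof}

Let $\Omega=\{(x,c):c\ge0,\ x<\frac\alpha{2\lambda},\ Q_x(x;c)>1\}$, a relatively open set. Put $\pi^\pm=1-Q_x-Q_c^\pm$, so that $\pi^+\ge\pi^-\ge0$. By Proposition \ref{prop:basic}, a point of $\Omega$ with $\pi^->0$ has a neighbourhood consisting of waiting points.

Suppose that $m_{c'}=0$ on an open interval $N\subset(-\infty,\frac\alpha{2\lambda})$ for all $c'$ slightly above (respectively below) $c$. Then $m_c=0$ on $N$ too, and $Q_c^\pm(\cdot;c)$ solves $\cL q=0$ there, being a pointwise limit of solutions. For the corresponding sign we get
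\begin{equation}\label{eq:pi}
\cL\pi^\pm(\cdot;c)=2\lambda x-\alpha<0,\quad\text{and hence}\quad\pi^\pm(\cdot;c)>0\quad\text{on }N.
\end{equation}

\begin{Lemma}\label{lem:dich}
\begin{enumerate}
\item Suppose that $m_c=0$ on an open interval $N$, and that $(N+t')\times\{c+t'\}\subset\Omega$ for $0\le t'\le t$. Then $m_{c+t}=0$ on $N+t$.
\item If $(x,c)\in\Omega$ is not a waiting point, then $(x-c,c)\in\cO$.
\end{enumerate}
\end{Lemma}

\begin{proof}
1. By Theorem \ref{th:main}, for all but countably many $c$ the function $\pi=\pi^+=\pi^-$ is continuous in $x$. On the section of $\Omega$ at such a level it solves $\cL\pi=2\lambda x-\alpha$ wherever it is positive. The zero function is a subsolution of this equation, so $\cL\pi\ge2\lambda x-\alpha$ on the whole section. Regarding $m$ as a function of $(x,c)$, we obtain in the interior of $\Omega$
\[
(\partial_x+\partial_c)m=2\lambda x-\alpha-\cL\pi\le0.
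\]
For a test function $\chi\ge0$ supported in $N$, the map $t'\mapsto\int m_{c+t'}(x)\chi(x-t')\,dx$ is thus non-increasing. It is also continuous, non-negative and zero at $t'=0$, so it vanishes.

2. Follow $(x-t,c-t)$ as $t$ increases, up to the first $t_1$ at which it leaves $\Omega$ or reaches zero fuel. By part 1, none of the points with $t<t_1$ is a waiting point, so $\pi^-=0$ at each of them. The right derivative of $t\mapsto Q(x-t;c-t)+t$ is $\pi^-$. Hence \eqref{eq:shift} is an equality at $t=t_1$, and so $Q_x(x-t_1;c-t_1)=Q_x(x;c)>1$. The endpoint therefore lies in $\Omega$, and $t_1=c$. By part 1 again, $(x-c,0)$ is not a waiting point, so $|x-c|\le f_0$. Since $2\delta(x-c)=Q_x(x;c)>1$, we conclude that $(x-c,c)\in\cO$.
\end{proof}

\begin{Theorem}\label{th:quad}
Let $\lambda\in(\lambda^*,\lambda^\dagger)$ satisfy \eqref{eq:cond}, and put $x^*=z^*+c^*$. Then $Q$ is not differentiable at $(x^*,c^*)$. As $c\uparrow c^*$, two distinct intervals of waiting points meet at $x^*$.
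\end{Theorem}

\begin{proof}
By Lemma \ref{lem:cstar} the segment $\{(z^*+c,c):0\le c\le c^*\}$ lies in $\Omega$. Along it $Q=\delta(z^*)^2+c$, so $\pi^-(x^*;c^*)=0$. By Lemma \ref{lem:dich} and the maximality of $c^*$, all points of $\Omega$ above level $c^*$ are waiting points. So \eqref{eq:pi} gives $\pi^+(x^*;c^*)>0$, which proves the first claim.

No point of the segment with $c<c^*$ is a waiting point. Otherwise part 1 of Lemma \ref{lem:dich} and \eqref{eq:pi} would give $\pi^-(x^*;c^*)>0$. On the other hand $Q(\cdot;c^*)$ solves $\cL q+f=0$ near $x^*$, while $\delta(x-c^*)^2+c^*$ does not. Both functions are analytic there, so they differ on a punctured neighbourhood of $x^*$, which we may take inside the section of $\Omega$. Since $\cO$ is closed, Lemma \ref{lem:dich} shows that each compact subset of this punctured neighbourhood consists of waiting points at all levels close to $c^*$. This proves the second claim.
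\end{proof}

\begin{Remark}
The presence of two waiting intervals for small fuel when $\lambda\in(\lambda^*,\lambda^\dagger)$ was discovered in \cite{MR}. Section 1.4 of that paper describes them as belonging to separate components of the waiting region. Theorem \ref{th:quad} shows that for $\lambda$ near $\lambda^*$ they merge, so that no $C^1$ function can be the value function at all fuel levels.
\end{Remark}

\appendix
\section{Proofs of Lemma \ref{lem:ver} and Proposition \ref{prop:basic}}\label{app}

We use throughout that $|Y_t-X_t|\le Cc$, and that $\EE\sup_te^{-\alpha t/2}|W_t|^N<\infty$ for every $N$.

\begin{proof}[Proof of Lemma \ref{lem:ver}]
Since $H\le0$ we have $q\le g$. Let $q^\eta(x;c)$ be the average of $q(x+x';c+c')$ against a smooth probability density supported in $\{|x'|<\eta,\ 0<c'<\eta\}$. Define $f^\eta$ and $g^\eta$ in the same way. On $\R^d\times[0,c_0-\eta)$ the function $q^\eta$ is smooth and satisfies
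\[
q^\eta\le g^\eta,\qquad\cL q^\eta+f^\eta\ge0,\qquad q_c^\eta\le k+v\cdot\nabla q^\eta\quad(v\in\Gamma).
\]
Take any control and apply It\^o's formula, integrating the last inequality along each jump. The process
\[
e^{-\alpha t}q^\eta(Y_t;c-\zeta_t)+\int_0^te^{-\alpha s}f^\eta(Y_s)\,ds+k\int_{[0,t]}e^{-\alpha s}d\zeta_s
\]
is then a local submartingale whose initial value is at least $q^\eta(x;c)$. It is dominated by an integrable variable, and its first term vanishes at infinity. Apply optional sampling at $\tau$ and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
1. The controls in $\cA(c)$ are the pairs $(c\zeta,v)$ with $(\zeta,v)\in\cA(1)$. Fix such a pair and a stopping time. The position $x+W_t+c\int_{[0,t]}v\,d\zeta$ and the fuel cost are then affine in $(x,c)\in\R^{d+1}$, with bounded linear part. By admissibility the expected cost is locally bounded and its Hessian is locally bounded above, uniformly over policies. The infimum is therefore locally semiconcave. The argument for $V$ is the same.

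\smallskip
2. Wait until a fixed time $t$ and then follow a nearly optimal policy for the shifted Brownian motion. Countably many policies suffice for this, since their costs and $u$ are continuous in $x$. We get
\[
u(x;c)\le\EE\Big[\int_0^te^{-\alpha s}f(X_s)\,ds+e^{-\alpha t}u(X_t;c)\Big].
\]
Integrating against a non-negative test function and letting $t\downarrow0$ gives $m_c\ge0$. Thus $\Delta u$ is locally bounded below, while $D_x^2u$ is locally bounded above. So $D_x^2u$ is locally bounded. With the continuity of $u$, this implies that $\nabla u$ is jointly continuous.

\smallskip
3. Let $u=V$. We have $V\le\ell$, so $V_c^+\le\ell_c\le V_c^-$ wherever $V=\ell$. On the open set $\{V<\ell\}$ we have $\cL V=0$ by \cite{PS}. This proves the claim for $V$.

Let $u=Q$. We have $Q(x;c)\le Q(x;c-t)$ and $Q(x;c)\le Q(x+tv;c-t)+kt$ for $v\in\Gamma$. Letting $t\downarrow0$ gives $Q_c^-\le K$, so $Q$ itself satisfies the hypotheses of Lemma \ref{lem:ver}.

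Suppose that the inequality is strict at some point. By semicontinuity, $Q_c^-\le K-\eta$ for some $\eta>0$ on a neighbourhood $B\times J$ of that point, with $B$ a ball and $J\subset(0,\infty)$ a bounded open interval. For $c\in J$ let $w(\cdot;c)$ solve $\cL w=-m_c$ in $B$ with zero boundary values, and extend it by zero. Then $w\ge0$, and $\cL w\ge-m_c1_B$ on $\R^d$. The function $w$ is uniformly Lipschitz in $x$ because $m_c$ is bounded. It is Lipschitz in $c$ by the maximum principle, since $Q+w$ solves $\cL q+f=0$ in $B$ with boundary values $Q$.

Take $\chi\in C_c^1(J)$ with $0\le\chi\le1$ and with small $C^1$ norm. Then $Q+\chi(c)w$ satisfies the hypotheses of Lemma \ref{lem:ver}, so $\chi w\le0$. It follows that $w=0$, and hence $m_c=0$ on $B$ for all $c\in J$.
\end{proof}

The proof of Lemma \ref{lem:ver} is valid in any filtration for which $W$ is a Brownian motion. Taking $q=Q$ shows that enlarging the filtration, as allowed in \cite{KOWZ}, does not change the value function.

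\end{document}
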